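# The Cost of Doing Without Paid Exchanges

Claude

*Autonomous unpublished manuscript*

*ABSTRACT: In the list update model of Sleator and Tarjan, an accessed item may be moved forward for free, while every other exchange must be paid for. We ask how much an algorithm loses by making no paid exchanges, even if it knows the entire access sequence. The worst-case ratio to the optimum was known to lie between 12/11 and 8/5. We raise the lower bound to 25/17 > 1.47, approached on long lists. The same construction shows that the coefficient 2 in the Sleator–Tarjan bound for move-to-front cannot be lowered by any off-line algorithm without paid exchanges, as long as the coefficient of paid exchanges stays 1. It also shows that paid exchanges can save a constant fraction of the cost at any fixed price. Finally, for nondecreasing access costs f with f(1) = 0 < f(2), the worst-case ratio is at least half the competitive ratio of move-to-front.*

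## 1. INTRODUCTION

Sleator and Tarjan [5] proved that the move-to-front rule maintains a linear list at no more than twice the optimum cost. The optimum algorithm has two advantages in this comparison. It knows the future, and it may pay to rearrange items other than the one just accessed. Move-to-front does neither, and the same is true of transpose, frequency count, and the usual randomized rules. In this article we measure the second advantage by itself, by giving a rule complete knowledge of the future but allowing it only free exchanges.

Such a rule can still be forced to spend 47 percent more than the optimum. The best previous lower bound known to us is about 9 percent [3], and the loss never exceeds 60 percent [1]. Since our bound holds off-line, it limits what can be gained by adding lookahead, advice, or predictions to any rule that only moves the accessed item forward.

Section 2 reviews the model and earlier work, and then gives the construction and the bound of 25/17. Section 3 applies the construction when accesses and paid exchanges are weighted differently. Section 4 treats nonlinear access costs, and Section 5 lists what remains open.

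## 2. FREE AND PAID EXCHANGES

We consider a list of items and a sequence $s$ of $m$ accesses. An access to the item in position $i$ costs $i$. The item may then be moved forward any distance by *free* exchanges. Any other exchange of adjacent items is *paid* and costs 1. As in [5], we write $C_A(s)$ for the access cost of an algorithm $A$, and $X_A(s)$ and $F_A(s)$ for its numbers of paid and free exchanges. If $A$ and move-to-front (MF) start with the same list, the bound of [5] is

$$C_{MF}(s)\le 2C_A(s)+X_A(s)-F_A(s)-m. \tag{1}$$

Call an algorithm *free* if it makes no paid exchanges. For a given initial list, let $\mathrm{OPT}(s)$ be the minimum of $C_A(s)+X_A(s)$ over all off-line algorithms, and let $\mathrm{FREE}(s)$ be the minimum over the free ones.

Theorem 3 of [5] asserts that these two minima are equal. Reingold and Westbrook [4] found that they are not. On the list $a,b,c$, the sequence $c,b,b,c$ costs 8 if $a$ is first moved to the rear, but costs every free algorithm at least 9. López-Ortiz, Renault, and Rosén [3] showed that the difference persists on long sequences, with an asymptotic ratio of at least 12/11. In the other direction, the randomized algorithm COMB of Albers, von Stengel, and Werchner [1] is free and 8/5-competitive, so the asymptotic ratio is at most 8/5. For comparison, Teia [6] proved a lower bound of 3/2 for randomized *on-line* algorithms.

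We use three ideas from this literature. The first is the conflict in the example of [4]: item $c$ should pass $a$ but not $b$, which a free move cannot achieve. The second, found in [6], is to sweep through the list with a mixture of single and repeated accesses. The third is to count costs by pairs of items, following Bentley and McGeoch [2]. What is new is a recursion in which the accesses that punish one round of conflicts create the next round.

A *plan* is a finite binary tree in which each node $v$ has a positive integer *size* $n_v$. An internal node has integer parameters $k_v\ge1$ and $\ell_v\ge0$. Its size is $2k_v+\ell_v$, its left child has size $2k_v$, and its right child has size $k_v+\ell_v$. We omit the subscript $v$ when the node is clear.

Fix an integer $r\ge1$. A *burst* is a run of $r+2$ accesses to one item. The last $r+1$ accesses of a burst are *repeats*.

The following procedure defines both an access sequence and an algorithm $A$ that serves it. The *items of* a call $\mathrm{run}(v)$ are the first $n_v$ items in $A$'s list when the call begins.

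If $v$ is a leaf, $\mathrm{run}(v)$ issues one burst for each of its items, in their initial order from front to rear. Algorithm $A$ moves each item to the front at the first access of its burst.

If $v$ is internal, $\mathrm{run}(v)$ has four steps.

1. Run the left child. Then name the first $n$ items of $A$'s list, in order,
$$L=w_1,z_1,w_2,z_2,\ldots,w_k,z_k,\;y_1,\ldots,y_\ell .$$
Let $W$, $Z$, and $Y$ be the sets of $w$'s, $z$'s, and $y$'s.

2. Algorithm $A$ makes $\binom{k+1}{2}$ paid exchanges to obtain
$$z_1,\ldots,z_k,\;w_1,\ldots,w_k,\;y_1,\ldots,y_\ell .$$

3. Access $y_1,\ldots,y_\ell$ and then $z_k,z_{k-1},\ldots,z_1$, once each. Algorithm $A$ moves each $y_j$ to the position just before $w_1$, and does not move the $z$'s.

4. Run the right child. Its items are $z_1,\ldots,z_k,y_1,\ldots,y_\ell$.

A call accesses and rearranges only its own items. It also has the following property.

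> **(R)** Every item of the call is accessed during the call, and its last access is the end of a burst. When the call ends, $A$ holds these items in order of last access, most recent first.

This is clear for a leaf. For an internal node it follows by induction. The items of $W$ keep the order they had after Step 1 and are not accessed again. The items of $Y\cup Z$ lie in front of them and are all accessed in Step 4.

Define

$$a_v=\binom{n}{2}\ \text{ for a leaf},\qquad a_v=2k\ell+\binom{k}{2}+\binom{\ell}{2}\ \text{ for an internal node}.$$

THEOREM 1.
*Let $s$ be the sequence produced by running the root of a plan, on a list at least as long as the size of the root. Then*

$$C_A(s)=m+\sum_v a_v,\qquad X_A(s)=\sum_{v\ \mathrm{internal}}\binom{k_v+1}{2}.$$

*Every free algorithm $B$, starting from any order of the list, satisfies*

$$C_B(s)\ \ge\ C_A(s)+\sum_{v\ \mathrm{internal}}\left(k_v(k_v+\ell_v)-\frac{n_v^2}{2r}\right).$$

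PROOF.
In a leaf, $A$ finds the $i$th item in position $i$ and serves its repeats in position 1. In Step 3 it finds $y_j$ in position $2k+j$ and $z_i$ in position $i$. Its only paid exchanges are those of Step 2. This gives the formulas for $A$.

About $B$ we need only one fact.

> **(F)** If $x$ precedes $u$ in $B$'s list, it continues to do so up to and including the moment at which $u$ is next accessed.

A *charge* is a pair $(t,x)$, where $t$ is an access and $x$ is an item that precedes the accessed item in $B$'s list at that access. The number of charges is $C_B(s)-m$. We shall count the charges at repeats first, and then distribute other charges among the nodes of the plan.

*Repeats.* Consider an internal node $v$ at the end of its Step 1. Call a pair $(x,u)$ with $x\in W\cup Z$ and $u\in Y\cup Z$ an *inversion* if $x$ precedes $u$ in $L$ but follows $u$ in $B$'s list. Let $I_v$ be the number of inversions.

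Given an inversion $(x,u)$, consider the last burst of $x$ in Step 1. Item $u$ is not accessed between this burst and the end of Step 1. This follows from (R) if $u\in Z$, and holds for $u\in Y$ because Step 1 does not access $Y$. By (F), $u$ must have preceded $x$ throughout the burst. Thus $(t,u)$ is a charge for each of its $r+1$ repeats $t$.

The burst and the item $u$ determine both $x$ and $v$, since the first access to $u$ after the burst lies in Step 3 of $v$. No charge is therefore obtained twice, and the number of charges at repeats is at least

$$(r+1)\sum_{v\ \mathrm{internal}} I_v. \tag{2}$$

Now let $(t,x)$ be a charge in which $t$ is not a repeat. We assign it to the deepest node, if any, whose call contains $t$ and has $x$ among its items. A leaf receives all such charges between its own items during its call. An internal node receives all charges between its own items in Step 3. It also receives every such charge $(t,w)$ with $t$ in Step 4 and $w\in W$, because $w$ is not an item of the right child.

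*Leaves.* Let $x$ and $u$ be items of a leaf, with the burst of $x$ coming first. If $u$ precedes $x$ at the first access of that burst, we have a charge. Otherwise, by (F), $x$ precedes $u$ at the first access of $u$'s burst, and again we have a charge. Hence the leaf receives at least $\binom n2=a_v$ charges.

*Internal nodes.* Write $I=I_v$. We exhibit three families of charges assigned to $v$.

(i) Suppose $x\in W\cup Z$ precedes $u\in Y\cup Z$ in $L$, and $(x,u)$ is not an inversion. By (F), $x$ precedes $u$ when $u$ is accessed in Step 3. In $L$, each $y_j$ follows $2k$ items of $W\cup Z$, and $z_i$ follows $2i-1$ of them. This gives $2k\ell+k^2-I$ charges.

(ii) Each pair of items of $Y$ gives a charge at one of its two accesses in Step 3, by the argument used for leaves. This gives $\binom\ell2$ charges.

(iii) Let $u\in Y\cup Z$. Put $p=k$ if $u\in Y$, and $p=i-1$ if $u=z_i$. Examine $B$'s list just after $B$ has accessed $u$ in Step 3 and made its move. None of $w_1,z_1,\ldots,w_p,z_p$ has been accessed since Step 1, so their relative order is unchanged since then. For each $j\le p$, at least one of the following holds.

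- Item $w_j$ precedes $u$. By (F), this gives a charge at the first access to $u$ in Step 4. That access exists by (R), and it is not a repeat.
- Item $u$ precedes $z_j$. By (F), this gives a charge at the access to $z_j$ later in Step 3.
- Item $z_j$ precedes $u$, and $u$ precedes $w_j$.

Suppose the third case holds for $q$ indices. If $j\le j'$ are among them, then $z_{j'}$ precedes $w_j$, so $(w_j,z_{j'})$ is an inversion. Hence $q(q+1)/2\le I$, and $q\le\sqrt{2I}$. Item $u$ thus yields at least $p-\sqrt{2I}$ charges. Summing over $u$ gives at least

$$k\ell+\binom k2-n\sqrt{2I}$$

charges.

All these charges are distinct. Family (ii) is the only one involving two items of $Y$. In family (i), the access lies in Step 3 and the other item precedes the accessed item in $L$. In family (iii), either the access lies in Step 4, or the other item follows the accessed item in $L$. In both cases the charge determines $u$ and $j$.

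Adding the three families, we find that $v$ receives at least

$$a_v+k(k+\ell)-I-n\sqrt{2I}\ \ge\ a_v+k(k+\ell)-(r+1)I-\frac{n^2}{2r}$$

charges. Here we used $n\sqrt{2I}\le rI+n^2/(2r)$, an instance of the inequality of arithmetic and geometric means. When we sum over all nodes and add (2), the terms in $I_v$ cancel, and the bound on $C_B(s)$ follows. □

Two features of Theorem 1 let us repeat the construction. The cost to $A$ depends only on the plan and on $r$, and the bound for $B$ holds from any initial order. Thus we may run the root any number of times in succession and apply the theorem to each run.

The leaves give $A$ no advantage, so we want their share of the cost to be negligible. The cost of a node is quadratic in its size. It is therefore enough that the plan be deep and that the sum of squared sizes not grow from one level to the next. The condition $(2k)^2+(k+\ell)^2\le(2k+\ell)^2$ is equivalent to $k\le2\ell$. At equality, the sizes of a node and its children are in the ratio $5:4:3$.

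THEOREM 2.
*For every $c<25/17$ there is an $n$ such that, on any list of at least $n$ items, there are arbitrarily long access sequences $s$ with*

$$\mathrm{FREE}(s)\ge c\cdot\mathrm{OPT}(s).$$

PROOF.
Fix $h\ge1$ and $r\ge4$, and let $n$ be a multiple of $5^h$. Use the complete plan of depth $h$ whose root has size $n$, with

$$k_v=2n_v/5,\qquad \ell_v=n_v/5$$

at every internal node. The children of $v$ have sizes $4n_v/5$ and $3n_v/5$. Hence all parameters are integers, and the squared sizes on each level sum to $n^2$. Also $m\le(r+2)2^{h+1}n$, which is $O(n)$ for fixed $h$ and $r$.

Let $T=C_A(s)+X_A(s)$. At an internal node,

$$a_v+\binom{k+1}{2}=2k\ell+k^2+\binom\ell2\le\frac{17}{50}\,n_v^2 .$$

The values $a_v$ of the leaves sum to at most $n^2/2$. Therefore

$$T\le\frac{17h+25}{50}\,n^2+O(n).$$

At an internal node we also have

$$k(k+\ell)-\binom{k+1}{2}=\frac{8}{50}\,n_v^2-\frac k2 .$$

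By Theorem 1, every free algorithm $B$ satisfies

$$C_B(s)-T\ge\frac{(8-25/r)\,h}{50}\,n^2-O(n).$$

As $n$ grows, the resulting lower bound on $C_B(s)/T$ tends to

$$1+\frac{(8-25/r)\,h}{17h+25},$$

which exceeds $c$ when $h$ and $r$ are large. Fix such $h$ and $r$, and then a sufficiently large $n$. Running the root repeatedly gives arbitrarily long sequences on which every free algorithm pays at least $c$ times the cost of $A$. □

Since the list is fixed and the sequences are arbitrarily long, an additive constant depending on the list does not affect the bound. For the same reason, the theorem holds if the list starts empty and is built by insertions, as in [5]. It holds for randomized free algorithms, because it applies to every outcome of their random choices. It also holds if position $i$ costs $i-1$, since this changes the cost of each run by only $m=O(n)$.

## 3. WEIGHTING ACCESSES AND EXCHANGES

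Inequality (1) implies that $\mathrm{FREE}(s)\le 2C_A(s)+X_A(s)$ for every algorithm $A$. The free algorithm that witnesses this bound is move-to-front, which knows nothing about $A$ or the future. One might expect an algorithm that knows both to achieve a smaller coefficient than 2. It cannot.

THEOREM 3.
*For every $\alpha<2$ there is a fixed list on which*

$$\mathrm{FREE}(s)-\alpha\,C_{A'}(s)-X_{A'}(s)$$

*is unbounded above, as $s$ ranges over access sequences and $A'$ over algorithms that make no free exchanges.*

PROOF.
Use the plan consisting of a root with parameters $k$ and $\ell=0$, and two leaves. Then $n=2k$ and $m=k+3k(r+2)$. Obtain $A'$ from $A$ by moving the item of each burst to the front with paid exchanges just before the burst. This leaves the total cost unchanged and removes all free exchanges. Thus

$$C_{A'}(s)+X_{A'}(s)=C_A(s)+\binom{k+1}2,\qquad C_{A'}(s)=m+\binom k2 .$$

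Theorem 1 gives $C_B(s)\ge C_A(s)+k^2-2k^2/r$ for every free algorithm $B$. Consequently

$$C_B(s)-\alpha\,C_{A'}(s)-X_{A'}(s)\ \ge\ (2-\alpha)\binom k2-\frac{2k^2}{r}-(\alpha-1)m .$$

Choose $r>4/(2-\alpha)$. The right-hand side is then positive for large $k$, and repeating the run makes the difference arbitrarily large. □

We can also try to make paid exchanges useless by raising their price. Let $\mathrm{OPT}_d(s)$ be the minimum of $C_A(s)+d\,X_A(s)$ over all algorithms, with free exchanges still costing nothing. No fixed price is high enough.

THEOREM 4.
*For every integer $d\ge2$, on any sufficiently long list there are arbitrarily long access sequences $s$ with*

$$\mathrm{FREE}(s)\ge\left(1+\frac1{d+3}\right)\mathrm{OPT}_d(s).$$

PROOF.
Let $n$ be a multiple of $(d+1)^h$. Use the complete plan of depth $h$ and root size $n$, with $k_v=n_v/(d+1)$ and $\ell_v=(d-1)k_v$. The children of $v$ have sizes $2k_v$ and $dk_v$. From one level to the next, the sum of squared sizes is multiplied by

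$$\lambda=\frac{d^2+4}{(d+1)^2}<1.$$

Let $K$ be the sum of $k_v^2$ over the internal nodes, so that $K\ge n^2/(d+1)^2$. Put $T=C_A(s)+d\,X_A(s)$. For fixed $d$, $h$, and $r$, Theorem 1 gives

$$T\le\frac{d^2+3d-2}{2}\,K+\frac{\lambda^h n^2}{2}+O(n)$$

and, for every free algorithm $B$,

$$C_B(s)-T\ge\left(\frac d2-\frac{(d+1)^2}{2r}\right)K-O(n).$$

Taking $h$ and $r$ large, and then $n$ large, brings the lower bound on $(C_B(s)-T)/T$ arbitrarily close to $d/(d^2+3d-2)$. This is greater than $1/(d+3)$. Repeating the run completes the proof. □

## 4. OTHER ACCESS COSTS

Sleator and Tarjan also consider a nondecreasing access cost $f$. An access to position $i$ costs $f(i)$, and a paid exchange of positions $i$ and $i+1$ costs $f(i+1)-f(i)$. In this section all costs are measured in this way.

Fix $f$ and a list of $n\ge2$ items. Let $\gamma$ be the infimum of the numbers $c$ for which $\mathrm{FREE}(s)-c\cdot\mathrm{OPT}(s)$ is bounded above. Define $\rho$, the competitive ratio of move-to-front, in the same way with $C_{MF}$ in place of FREE. When the first position is the only one that costs nothing, knowing the future improves the ratio of a free algorithm over that of move-to-front by at most a factor of 2.

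THEOREM 5.
*If $f$ is nondecreasing and $f(1)=0<f(2)$, then $\rho/2\le\gamma\le\rho$. In particular,*

$$\gamma\ \ge\ \frac{n\,f(n)}{2\sum_{i=1}^n f(i)} .$$

PROOF.
Move-to-front is free, so $\gamma\le\rho$.

Given a sequence $s$, choose $r$ with $(r+1)f(2)>C_{MF}(s)$, and form $s'$ by replacing each access with a burst. If a free algorithm ends some burst without the accessed item at the front, the repeats of that burst alone cost more than $C_{MF}(s)$. Otherwise its list after every burst is that of move-to-front. In either case it pays at least $C_{MF}(s)$, so $\mathrm{FREE}(s')\ge C_{MF}(s)$.

To serve $s'$ with paid exchanges, follow an optimum algorithm for $s$. Suppose that algorithm accesses an item in position $i$ and moves it for free to position $j\le i$. Move the item to the front instead, serve the repeats at no cost, and return it to position $j$ by paid exchanges. These cost $f(j)\le f(i)$, so $\mathrm{OPT}(s')\le2\,\mathrm{OPT}(s)$. The two estimates give $\rho\le2\gamma$.

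Finally, consider the sequence that always accesses the last item in move-to-front's list. Each round of $n$ accesses costs move-to-front $nf(n)$, while a list that is never rearranged costs $\sum_i f(i)$. Hence $\rho\ge nf(n)/\sum_i f(i)$. □

For $f(i)=(i-1)^p$ with $p>0$, the lower bound tends to $(p+1)/2$ as $n$ grows. If $f(n)$ is much larger than $f(1)+\cdots+f(n-1)$, it is close to $n/2$. Thus no constant bounds the loss from forbidding paid exchanges over all access costs.

## 5. REMARKS

For the standard access cost, the worst-case asymptotic ratio of FREE to OPT lies between 25/17 and 8/5. We have not determined its exact value.

The proof shows where our construction falls short of 3/2. Apart from lower-order terms, an internal node in Theorem 2 costs $A$ seventeen units of $n_v^2/50$. Sixteen of these units are matched by twenty-four for the free algorithm. The last unit comes from pairs within $Y$, on which we prove no loss. It would be interesting to know whether this unit can be eliminated, and whether some off-line free algorithm always stays within 3/2 of the optimum.

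We also leave open whether Theorem 4 has the right order of magnitude, that is, whether the ratio at price $d$ is $1+O(1/d)$ independently of the length of the list.
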